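\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Hidden Convexity of Lower-$C^2$ Functions on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the functions with compact level sets on a Hadamard manifold that become convex after a change of metric and an increasing change of scale. They are exactly those that, outside the solution set, are lower-$C^2$ and have no stationary point. No condition is imposed at the solution set, which is sent to a single point and is the only place where the change may fail to be smooth. In dimension $n\ne5$ the convex function can be placed on the whole of $\R^n$, or on any prescribed Hadamard manifold. For $n=5$ this assertion is equivalent to the smooth four-dimensional Poincar\'e conjecture. We also prove, for $n\neq5$, that a lower-$C^2$ program with a compact regular feasible set and a single Karush--Kuhn--Tucker point, however degenerate, can be transformed exactly into a convex program.
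\end{abstract}

\section{Introduction}
One of the main reasons for doing optimization on Riemannian manifolds is that a nonconvex problem may be convex for another metric; see \cite{CFLN,U}. Bento, Ferreira and Oliveira \cite{BFO} went beyond the convex case and studied the proximal point method on a Hadamard manifold $M$ for
\begin{equation}\label{eq:max}
f(p)=\max_{\tau\in T}\varphi(p,\tau),
\end{equation}
where $T$ is compact and the functions $\varphi(\cdot,\tau)$ have uniformly Lipschitz gradients. Such functions are lower-$C^2$. They obtained convergence to a minimizer when $f$ is convex on a low level set and its subgradients stay away from zero at the higher levels. It is natural to ask how far this class is from convexity, and which nonsmooth problems can be made convex at all.

A stationary point that is not a global minimizer rules out any convex reformulation. Problems without such points are called invex, a notion that grew out of convex functions composed with changes of variables; see \cite{Cr,Ma}. Changes of scale alone were studied by Fenchel \cite{Fe}, see also \cite{CR}, and Ben-Tal \cite{BT} combined them with changes of variables. For algorithms under hidden convexity, see \cite{FHH}.

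Much is known for \emph{smooth} functions; an early contribution is \cite{RC}. Gr\"une, Sontag and Wirth \cite{GSW}, as updated by Kvalheim and Sontag \cite{KS}, showed that a proper smooth function with a single critical point, its minimizer, becomes $|x|^2$ plus a constant under a homeomorphism that is a diffeomorphism off that point, provided $n\neq5$. Boumal, Criscitiello and Rebjock \cite{BCR} proved that smooth Polyak--{\L}ojasiewicz functions on contractible manifolds are convex for some complete metric; see also \cite{So}. Wang and Ye \cite{WY} give criteria for a smooth function to be convex with respect to a connection. These results do not cover \eqref{eq:max}. A diffeomorphism preserves the corners of the level sets, which may be dense, so there is no normal form to aim at.

Our goal is to show that, for lower-$C^2$ functions with compact level sets, nonminimizing stationary points are nevertheless the only obstruction. Theorem~\ref{th:main} gives this characterization with no second-order, growth or tameness assumption. Theorem~\ref{th:kkt} is its constrained counterpart, in which the objective and the feasible set become convex simultaneously. Theorem~\ref{th:ext} shows that smoothness at the solution set is a purely local question. It implies that, when level sets are compact, the functions for which \cite{BFO} proves convergence to a minimizer are convex, up to scale, for an isometric copy of the original metric.

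The idea is as follows. Level sets become convex when they are compressed into a very thin shell around a sphere. But a thin shell neither reaches infinity nor closes up at a point. To move the shell, we first show that an ascent flow can slide arbitrarily far along nonsmooth level sets while $f$ hardly changes. This allows us to magnify a tiny piece of the level sets until it is almost flat, and to push the shell through that piece while the rest stays compressed. Repeating this, one small bump at a time as in Grauert's bumping method \cite{Gr}, we sweep out the whole space.

Section~\ref{sec:not} fixes the notation and collects the geometric and topological facts that we use. Section~\ref{sec:low} deals with lower-$C^2$ functions, and Section~\ref{sec:asc} with sliding and magnification. The three theorems are stated and proved in Section~\ref{sec:main}. The examples of Section~\ref{sec:ex} show that the singular point, the change of scale and the compactness assumption are all needed.

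\subsection{Notation and terminology}\label{sec:not}
Smooth means $C^\infty$. Manifolds, Riemannian metrics, vector fields and diffeomorphisms are smooth unless stated otherwise, and $M$ is a manifold of dimension $n\ge2$. The flow of a vector field $X$ is $X_\sigma$. Every vector field becomes complete after multiplication by a positive function, which may be taken equal to $1$ on a given compact set. We write $|j^2e|$ for the pointwise norm of $e$ and its first two derivatives in a fixed auxiliary metric. For $f:M\to\R$ we put
\[
L_f(s)=\{p: f(p)\le s\},\qquad f^*=\inf f,\qquad U^*=L_f(f^*).
\]
A \emph{Hadamard manifold} is a complete simply connected Riemannian manifold of nonpositive curvature, and a \emph{Hadamard space} is a complete CAT(0) space \cite{BH}. A function is \emph{convex} if it is convex along geodesics. We need the following case of the approximation theorem of Greene and Wu \cite{GW}.

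\begin{theorem}\label{th:GW}
Let $u$ be a convex function on a Hadamard manifold $N$, let $o\in N$ and $\epsilon>0$. Then $u+\epsilon d^2(o,\cdot)$ is a uniform limit of smooth functions with positive definite Hessian.
\end{theorem}

Dimension five enters only through the next lemma. Its first part is used in the same way in \cite{W,GSW,KS}.

\begin{lemma}\label{le:top}
Let $\Sigma$ be a manifold of dimension $n-1$.
\begin{itemize}
\item[i)] Suppose that $\Sigma$ is compact and that $[0,\infty)\times\Sigma$ and $[0,\infty)\times S^{n-1}$ are embedded as closed subsets of an $n$-manifold, every tail of each containing a tail of the other. Then $\Sigma$ is a homotopy sphere, and it is diffeomorphic to $S^{n-1}$ if $n\ne5$.
\item[ii)] Suppose that $\Sigma$ is contractible and homeomorphic to $P\setminus\{p\}$, where $P$ is a closed topological manifold. If $n\neq5$, then $\Sigma$ is diffeomorphic to $\R^{n-1}$.
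\end{itemize}
\end{lemma}
\begin{proof}
i) Take tails $E_1\supset E_2\supset E_3\supset E_4$ of alternating kinds, each in the interior of the preceding one. The inclusions $E_3\subset E_1$ and $E_4\subset E_2$ are homotopy equivalences, hence so is $E_3\subset E_2$. Thus $E_2\setminus\operatorname{int}E_3$ is an $h$-cobordism between $\Sigma$ and $S^{n-1}$. Use the $h$-cobordism theorem \cite{Mi} if $n\ge6$, Perelman's theorem \cite{MT} if $n=4$, and the classification of curves and surfaces if $n\le3$.

ii) The manifold $P$ has the homology of a sphere and is simply connected if $n\ge3$. By the topological Poincar\'e conjecture \cite{Ne,MT} it is homeomorphic to $S^{n-1}$. So $\Sigma$ is homeomorphic to $\R^{n-1}$, whose smooth structure is unique up to diffeomorphism when $n-1\ne4$; see \cite{Mu,St}.
\end{proof}

\section{Lower-$C^2$ functions and convexity}\label{sec:low}
In this section we reduce convexity to a pointwise condition. A \emph{support} of $f$ at $p$ is a smooth function $\phi\le f$, defined near $p$, with $\phi(p)=f(p)$. Derivatives of a support are always taken at $p$.

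\begin{lemma}\label{le:crit}
Let $u:[0,1]\to\R$ be continuous. Suppose that at every interior point, except possibly one global minimizer, $u$ has a support with nonnegative second derivative. Then $u$ is convex.
\end{lemma}
\begin{proof}
Suppose that $u$ exceeds its chord $\ell$ somewhere on an interval $[a,b]$ with no exceptional point in its interior. For small $\epsilon>0$ the function $u(s)-\ell(s)-\epsilon(s-a)(b-s)$ has an interior maximum. There it has a support with second derivative at least $2\epsilon$, which is impossible. Finally, a continuous function that is convex on each side of a global minimizer is convex.
\end{proof}

\begin{definition}
A function $f$ is lower-$C^2$ on an open set if every point of that set has a chart in which $f+L|x|^2/2$ is convex for some $L$.
\end{definition}

Equivalently, $f$ is locally the maximum of a compact family of $C^2$ functions \cite[Theorem 10.33]{RW}. Let $\partial f(p)\subset T_p^*M$ be the Clarke subdifferential \cite{Cl}. It is nonempty, convex and locally bounded, and its graph is closed. The point $p$ is \emph{stationary} if $0\in\partial f(p)$. In a chart as above, every $\xi\in\partial f(p)$ is the differential of the support
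\begin{equation}\label{eq:supp}
x\mapsto f(p)+\xi(x-p)-L|x-p|^2/2 .
\end{equation}

\begin{remark}\label{re:supp}
By \eqref{eq:supp}, a lower-$C^2$ function has supports $\phi_p$ with $d\phi_p\in\partial f(p)$ whose $2$-jets at $p$ are locally bounded in $p$. We fix such a family for each given function and transport it by diffeomorphisms. Conversely, by Lemma~\ref{le:crit}, a continuous function having supports with locally bounded $2$-jets is lower-$C^2$. Hence the class is stable under diffeomorphisms, addition of smooth functions and composition with smooth increasing functions. It contains the convex functions of any Riemannian metric, which have the supports $f(p)+\xi\circ\exp_p^{-1}$, $\xi\in\partial f(p)$, with zero Hessian. By \cite[Lemma 4.1]{BFO} it therefore contains the functions \eqref{eq:max}.
\end{remark}

We also use the following well-known chain rule.

\begin{lemma}\label{le:chain}
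If $f$ is lower-$C^2$ and $\gamma$ is a Lipschitz curve, then for almost every $\sigma$ we have $(f\circ\gamma)'(\sigma)=\xi(\gamma'(\sigma))$ for all $\xi\in\partial f(\gamma(\sigma))$.
\end{lemma}
\begin{proof}
Let $\gamma$ and $f\circ\gamma$ be differentiable at $\sigma$, and let $\phi$ be the support \eqref{eq:supp} at $\gamma(\sigma)$. Then $(f-\phi)\circ\gamma$ has a local minimum at $\sigma$.
\end{proof}

\begin{definition}
A continuous function $F$ on a Riemannian manifold is round on a set $E$ if, for every compact $K\subset E$, there is $k\ge0$ such that at each point of $K$ the function $F$ has a support $\phi$ with $d\phi\ne0$ and $\Hess\phi+k\,d\phi\otimes d\phi$ positive definite.
\end{definition}

The classical rescaling device of \cite{Fe} turns roundness into convexity.

\begin{lemma}\label{le:scale}
Let $F$ be round on $E$, with $F(E)\subset(a,b)$ and $a$ finite. Suppose that $E\cap F^{-1}([s,s'])$ is compact whenever $a<s<s'<b$. Then there is a continuous convex function $h$ on $[a,b)$, smooth with $h'>0$ on $(a,b)$, such that $h\circ F$ has a support with positive definite Hessian at every point of $E$. If $a<c'<\inf_EF$, we can take $h(s)=s$ on $[a,c']$.
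\end{lemma}
\begin{proof}
Choose a smooth $k\ge0$ on $(a,b)$ such that $k(F(p))$ is an admissible constant at each $p\in E$. In the last case take $k=0$ on $(a,c']$. Solve $h''=kh'$ with $h'>0$. Then
$\Hess(h\circ\phi)=h'\,(\Hess\phi+k\,d\phi\otimes d\phi)$. Being convex and increasing, $h$ has a finite limit at $a$.
\end{proof}

\section{Ascent vector fields}\label{sec:asc}
In this section $f$ is lower-$C^2$. A vector $v\in T_pM$ is an \emph{ascent vector} if $\xi(v)>0$ for all $\xi\in\partial f(p)$. Ascent vectors form an open subset of $TM$ whose fibers are convex cones. By separation and a partition of unity, an \emph{ascent field} exists on every open set without stationary points. Along its orbits $f$ increases at a rate that is bounded away from zero on compact sets. In particular, no half-orbit remains in a compact subset of the domain of the field.

\begin{lemma}\label{le:cyl}
Let $X$ be a complete vector field on a manifold $W$. Let $u$ be a continuous function that, along each orbit, is first negative, vanishes once and is then positive. Then $W$ can be identified with a product manifold $\R\times\Sigma$ so that $X=\partial_t$ and $\{u=0\}$ is the graph of a continuous function $\Sigma\to[-1,0]$.
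\end{lemma}
\begin{proof}
Define $T(p)$ by $u(X_{-T(p)}p)=0$. It is continuous, since $T(p)-\sigma$ has the sign of $u(X_{-\sigma}p)$. Take a smooth $\chi:W\to[0,1]$ equal to $0$ on $\{T\le0\}$ and to $1$ on $\{T\ge1\}$, and put
\[
t(p)=\int_{-\infty}^0\chi(X_\sigma p)\,d\sigma-\int_0^\infty\bigl(1-\chi(X_\sigma p)\bigr)\,d\sigma .
\]
Locally in $p$ the integrands vanish for large $|\sigma|$, so $t$ is smooth. Moreover $Xt=1$, and $-1\le t\le0$ on $\{u=0\}$. Take $\Sigma=\{t=0\}$ and use the flow.
\end{proof}

We call $\R\times\Sigma$ a \emph{cylinder for $f$} if $\partial_t$ is an ascent field on it. The manifold $\Sigma$ need not be compact. For $p=(t,y)$ the level hypersurface of $\phi_p$ through $p$ is the graph of a smooth germ $w_p$ at $y$, with $w_p(y)=t$. Let $[w]$ denote the sum of the norms of the first two derivatives of a germ $w$ at its base point. By the implicit function theorem, $[w_p]$ is locally bounded in $p$.

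The cone of ascent vectors is narrow at a sharp corner of a level set. The next lemma shows that this does not limit the horizontal motion of an ascent flow.

\begin{lemma}\label{le:slide}
Let $\R\times\Sigma$ be a cylinder for $f$, let $Z$ be a vector field on $\Sigma$ supported in a compact set $K$, and let $S>0$. Suppose that $\max_Kf(\alpha,\cdot)<\min_Kf(\alpha',\cdot)$. Then there is an ascent field $X$, equal to $\partial_t$ outside a compact subset of $(\alpha,\alpha')\times\Sigma$, such that for each $y\in K$ the orbit through $(\alpha,y)$ reaches a point $(\alpha',Z_\sigma y)$ with $\sigma\ge S$.
\end{lemma}
\begin{proof}
Choose $\max_Kf(\alpha,\cdot)<s_1<s_2<\min_Kf(\alpha',\cdot)$. The set
$H=(\R\times K)\cap\{s_1\le f\le s_2\}$
is a compact subset of $(\alpha,\alpha')\times\Sigma$. The function
\[
m(p)=\max_{\xi\in\partial f(p)}\ \frac{-\xi(Z)}{\xi(\partial_t)}
\]
is locally bounded and upper semicontinuous. So it is the pointwise limit of a decreasing sequence of smooth functions $\mu_j>m$. Each $Y_j=Z+\mu_j\partial_t$ is an ascent field.

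We claim that, for some $j$, no integral curve of $Y_j$ in $H$ joins $\{f=s_1\}$ to $\{f=s_2\}$ in time at most $S$. Suppose that there is such a curve $\gamma_j$ for every $j$. These curves are uniformly Lipschitz, because $m<\mu_j\le\mu_1$. A subsequence converges to a Lipschitz curve $\gamma=(t,y)$ in $H$ that joins $\{f=s_1\}$ to $\{f=s_2\}$ and satisfies $y'=Z(y)$. Since $\mu_j\le\mu_i$ for $j\ge i$, we have
\[
t(\sigma_2)-t(\sigma_1)\le\int_{\sigma_1}^{\sigma_2}\mu_i(\gamma(\sigma))\,d\sigma,\qquad \sigma_1<\sigma_2,
\]
for every $i$. Monotone convergence gives $t'\le m(\gamma)$ almost everywhere. This means that $\xi(\gamma')\le0$ for some $\xi\in\partial f(\gamma)$. By Lemma~\ref{le:chain}, $f\circ\gamma$ is nonincreasing, which contradicts $s_1<s_2$ and proves the claim.

For this $j$ put $X=(1-\chi)\partial_t+\chi Y_j$, where $0\le\chi\le1$ is smooth, equal to $1$ on $H$ and compactly supported in $(\alpha,\alpha')\times\Sigma$. This is an ascent field, so every orbit crosses the slab $[\alpha,\alpha']\times\Sigma$ in finite time. The projection of an orbit follows $Z$ with speed factor $\chi$. If it starts in $K$ it stays in $K$, and the orbit then spends time at least $S$ in $H$.
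\end{proof}

A \emph{patch} is a compact subset of $\Sigma$ contained in an open set diffeomorphic to $\R^{n-1}$. We now make the level sets almost flat over a prescribed patch.

\begin{lemma}\label{le:flat}
Let $\R\times\Sigma$ be a cylinder for $f$ on which $\lim_{t\to+\infty}f(t,y)$, finite or not, is independent of $y$. Let $\alpha\in\R$, $\epsilon>0$, let $B$ be a patch and $Q$ a diffeomorphism of $\Sigma$. Then there are $\beta>\alpha+1$ and diffeomorphisms $Q'$ of $\Sigma$ and $A$ of $[\alpha,\beta]\times\Sigma$ such that:
\begin{itemize}
\item[i)] $\partial_t$ is an ascent field for $f\circ A$;
\item[ii)] $A(t,y)=(t,Q(y))$ for $t$ near $\alpha$, and $A(t,y)=(t,Q'(y))$ for $t$ near $[\beta-1,\beta]$;
\item[iii)] the germs of $f\circ A$ satisfy $[w_p]\le\epsilon$ for all $p\in[\beta-1,\beta]\times B$.
\end{itemize}
The analogous statement holds in the direction of decreasing $t$, if $\lim_{t\to-\infty}f(t,y)$ is independent of $y$.
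\end{lemma}
\begin{proof}
Take a chart $x$ onto $\R^{n-1}$ with $Q(B)\subset\{|x|<1\}$. Let $0\le\zeta\le1$ be smooth, equal to $1$ on $\{|x|\le1\}$ and supported in $K=\{|x|\le2\}$. By the assumption on the limit, there is $\alpha'>\alpha$ with $\max_Kf(\alpha,\cdot)<\min_Kf(\alpha',\cdot)$. Put $\beta=\alpha'+3$. Choose $\eta\in(0,1)$ such that $\partial_t+z$ is an ascent vector on $[\alpha',\beta]\times K$ for every horizontal vector $z$ with $|z|\le2\eta$.

On $[\alpha,\alpha']\times\Sigma$ let $X$ be the field of Lemma~\ref{le:slide} for $Z=-\zeta(x)x$ and $S=\log(1/\eta)$. Following its orbits across this slab defines a diffeomorphism $P$ of $\Sigma$ with $P(Q(B))\subset\{|x|<\eta\}$.

Given $\lambda_1\in(0,1)$, take a smooth $\lambda:[\alpha',\beta]\to[\lambda_1,1]$ with $|\lambda'|\le1$, equal to $1$ near $\alpha'$ and to $\lambda_1$ near $[\beta-1,\beta]$. On $[\alpha',\beta]\times\Sigma$ put
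\[
X=\partial_t+\frac{\lambda'(t)}{\lambda(t)}\,\zeta\Bigl(\frac{x}{\eta\lambda(t)}\Bigr)\,x .
\]
The horizontal part has norm at most $2\eta$, so $X$ is an ascent field whatever the value of $\lambda_1$. The curves $(t,\lambda(t)x_0)$ with $|x_0|<\eta$ are orbits.

Let $A(\cdot,y)$ parametrize by $[\alpha,\beta]$ the orbit of $X$ from $(\alpha,Q(y))$ to its exit point $(\beta,Q'(y))$. The crossing time is smooth in $y$ and constant outside a compact set. Hence the parametrizations can be chosen smooth in $y$, with positive speed, and with velocity $X$ for $t$ near $\alpha$ and near $[\beta-1,\beta]$. This gives i) and ii).

Near $B$ we have $Q'=\lambda_1\,P\circ Q$ in the chart. The germs in iii) are of the form $w\circ Q'$, where $w$ is a germ of $f$ at a point of the compact set $[\beta-1,\beta]\times K$. Neither this set nor $P$ depends on $\lambda_1$. So iii) holds when $\lambda_1$ is small.
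\end{proof}

\section{Convex models for nonconvex problems}\label{sec:main}
In this section we state and prove the main results. A \emph{scale} on $[a,b)$ is a continuous function $h$ that is smooth with $h'>0$ on $(a,b)$.

\begin{definition}
Let $N$ be a Hadamard space that is a Riemannian manifold outside a point $o$. A convex model of $f:M\to\R$ on $N$ is a factorization
\[
h\circ f=G\circ\Psi,
\]
where $h$ is a scale on $[f^*,\infty)$, $G:N\to\R$ is continuous and convex, and $\Psi:M\to N$ is a continuous proper map that sends $U^*$ to $o$ and restricts to a diffeomorphism of $M\setminus U^*$ onto $N\setminus\{o\}$.
\end{definition}

If the minimizer is unique, $\Psi$ is a homeomorphism. It then defines a complete nonpositively curved metric on $M$, smooth off the minimizer, for which $h\circ f$ is convex.

\begin{theorem}\label{th:main}
Let $M$ be a Hadamard manifold and let $f:M\to\R$ be continuous, with $L_f(s)$ compact for all $s$. The following are equivalent:
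\begin{itemize}
\item[i)] on $M\setminus U^*$ the function $f$ is lower-$C^2$ and has no stationary point;
\item[ii)] $f$ has a convex model on some Hadamard space.
\end{itemize}
If $n\ne5$, they are also equivalent to:
\begin{itemize}
\item[iii)] $f$ has a convex model on every Hadamard manifold of dimension $n$, in particular on $\R^n$.
\end{itemize}
\end{theorem}

\begin{remark}
For $n=5$ the implication from i) to iii) is equivalent to the smooth four-dimensional Poincar\'e conjecture, by the argument of \cite[Proposition 1]{KS}. If the conjecture holds, so does all of Lemma~\ref{le:top} i), and our proof applies. Conversely, by Hirsch \cite[Theorem 2]{Hi}, every homotopy $4$-sphere is a regular level of a smooth function on $S^5$ with two critical points. It is therefore a regular level of a function on $\R^5$ with compact level sets that satisfies i). A convex model on $\R^5$ maps it onto the smooth boundary of a convex body, which is diffeomorphic to $S^4$.
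\end{remark}

Next consider the constrained problem
\begin{equation}\label{eq:P}
\min f(p)\quad\text{s.t.}\quad p\in\cF=\{p\in M: g(p)\le0\}.
\end{equation}
Several smooth constraints, or a compact family of them, are handled by taking their maximum. A point $p\in\cF$ is a \emph{KKT point} if $0\in\partial f(p)+\mu\,\partial g(p)$ for some $\mu\ge0$ with $\mu g(p)=0$.

\begin{theorem}\label{th:kkt}
Let $n\ne5$ and let $f,g$ be lower-$C^2$ on $M$. Assume that $\cF$ is nonempty and compact and satisfies the Mangasarian--Fromovitz condition: $0\notin\partial g(p)$ whenever $g(p)=0$. Let $p^*$ solve \eqref{eq:P}. The following are equivalent:
\begin{itemize}
\item[i)] $p^*$ is the only KKT point;
\item[ii)] $p^*$ is the only solution, and there are a scale $h$ on $[f(p^*),\infty)$ and a homeomorphism $\Psi$ of $\cF$ onto a compact convex subset of $\R^n$ such that $h\circ f\circ\Psi^{-1}$ is convex and $\Psi|_{\cF\setminus\{p^*\}}$ extends to a diffeomorphism between open sets.
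\end{itemize}
\end{theorem}

The third theorem says when no singular point is needed.

\begin{theorem}\label{th:ext}
Let $f^*<c'<c<b\le\infty$. Suppose that $D=\{f<b\}$ is open, that $f$ is lower-$C^2$ on $D$ with no stationary point in $D\setminus U^*$, and that $L_f(s)$ is compact for $s<b$. Let $V$ be an open convex subset of a Hadamard manifold $N$, and let $\Phi_0:V\to\{f<c\}$ be a diffeomorphism such that $f\circ\Phi_0$ is convex. Then there are a diffeomorphism $\Phi:N\to D$, equal to $\Phi_0$ on $\Phi_0^{-1}(L_f(c'))$, and a scale $h$ on $[f^*,b)$, equal to the identity on $[f^*,c']$, such that $h\circ f\circ\Phi$ is convex on $N$.
\end{theorem}

\begin{corollary}\label{co:BFO}
Let $M$, $f$ and $q$ satisfy all the assumptions of \cite[Theorem 4.1]{BFO}, including {\bf h1}--{\bf h3}, and let $L_f(f(q))$ be compact. Then $\{f<f(q)\}$ has a Riemannian metric, isometric to that of $M$ and equal to it near $U^*$, for which $h\circ f$ is convex for some scale $h$.
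\end{corollary}
\begin{proof}
By {\bf h2}, $f$ is convex on the convex set $L_f(c)$. From a point of $L_f(c)\setminus U^*$ it decreases at least linearly along the geodesic to a minimizer, so by \eqref{eq:supp} that point is not stationary. Assumption {\bf h3} excludes stationary points in $L_f(f(q))\setminus L_f(c)$. Apply Theorem~\ref{th:ext} with $N=M$, $b=f(q)$ and $\Phi_0$ the identity.
\end{proof}

The three theorems rest on one construction, which we describe first. Let an open subset of $\R\times\Sigma$, with coordinates $(r,y)$, carry a Riemannian metric. We call it the \emph{target}. The $2$-jet at $y$ of a function $\omega$ on $\Sigma$ is \emph{convex} if $(\omega(y),y)$ lies in the target and, at this point, $\Hess(r-\omega)$ is positive definite on the tangent space of the graph of $\omega$. The convex jets form an open set $\cO$.

\begin{definition}
A sweep is a smooth function $\omega(\sigma,y)$ on $\R\times\Sigma$ with $\partial_\sigma\omega\ge0$, such that all $2$-jets of the functions $\omega(\sigma,\cdot)$ are convex and, for each $j\in\mathbb Z$, there is a patch $B_j$, possibly empty, with $\partial_\sigma\omega=0$ on $[j,j+1]\times(\Sigma\setminus B_j)$.
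\end{definition}

\begin{lemma}\label{le:sweep}
Let $\Sigma$ be compact and suppose that all constant functions have convex jets. Then there is a sweep with $\omega(0,\cdot)=0$ and $\omega\to\pm\infty$ as $\sigma\to\pm\infty$. It may instead be taken equal to $0$ for $\sigma\ge0$, or for $\sigma\le0$. In the last case the assumption is needed only for nonnegative constants.
\end{lemma}
\begin{proof}
Let $\chi_1,\dots,\chi_m$ be a partition of unity whose supports are patches. For each integer $\ell$ choose an integer $\nu$ so large that all functions $s+\sum_i\eta_i\chi_i$ with $s\in[\ell,\ell+1]$ and $0\le\eta_i\le1/\nu$ have convex jets. Pass from the constant $\ell$ to the constant $\ell+1$ by adding $\chi_1/\nu,\dots,\chi_m/\nu$ in turn, $\nu$ times over. Each addition takes one unit of $\sigma$ and uses a smooth step that is constant near both ends.
\end{proof}

If $\rho$ is smooth on $\R\times\Sigma$ and $\partial_t\rho>0$, then
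\[
R_\rho(t,y)=(\rho(t,y),y)
\]
is a diffeomorphism onto an open set. It maps the graph of $w_p$ onto the graph of $\rho(w_p(\cdot),\cdot)$. The latter function makes sense even where $\partial_t\rho=0$. Let $F$ be lower-$C^2$, with $\partial_t$ an ascent vector at each point of a closed set $E$. We say that a smooth function $\rho_0$ is \emph{adapted to $F$ on $E$} if, as $p=(t,y)$ ranges over any compact subset of $E$, the $2$-jets at $y$ of $\rho_0(w_p(\cdot),\cdot)$ stay in a compact subset of $\cO$.

\begin{lemma}\label{le:stable}
If $\rho_0$ is adapted to $F$ on $E$, there is a continuous function $\delta:\R\times\Sigma\to(0,1]$ with the following property. Whenever $\rho$ is smooth, $\partial_t\rho>0$, and $|j^2(\rho-\rho_0)|\le\delta$ on $E$, the function $F\circ R_\rho^{-1}$ is round on $R_\rho(E)$.
\end{lemma}
\begin{proof}
The jet of $\omega_p=\rho(w_p(\cdot),\cdot)$ depends continuously on the $2$-jet of $\rho$ at $p$ and on that of $w_p$, which is locally bounded. As $\cO$ is open, $\rho$ is adapted if $\delta$ is small enough. The support $\phi=\phi_p\circ R_\rho^{-1}$ and the function $r-\omega_p$ have the same level hypersurface through $R_\rho(p)$. On its tangent space,
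\[
\Hess\phi=(\partial_r\phi)\,\Hess(r-\omega_p).
\]
Let $p$ range over a compact subset of $E$. Then the $2$-jet of $\phi$ is bounded, $\partial_r\phi$ is positive and bounded away from zero, and so $\Hess\phi$ is uniformly positive definite on $\ker d\phi$. Hence a single $k$ makes all the forms $\Hess\phi+k\,d\phi\otimes d\phi$ positive definite.
\end{proof}

\begin{lemma}\label{le:strict}
Let $\rho_0$ be smooth with $\partial_t\rho_0\ge0$. Let $J$ be an open interval such that every segment $J\times\{y\}$ contains a point where $\partial_t\rho_0>0$. For every continuous $\delta>0$ there is a smooth $e$, vanishing outside $J\times\Sigma$, with $|j^2e|\le\delta$ and $\partial_t(\rho_0+e)>0$ on $J\times\Sigma$.
\end{lemma}
\begin{proof}
Let $\partial_t\rho_0(t,y)=0$ with $t\in J$, and choose $t'\in J$ with $\partial_t\rho_0(t',y)>0$. Take a smooth $u$, compactly supported in $J$, with $u'(t)>0$ and $u'\ge0$ outside a small neighborhood of $t'$. Multiply it by a nonnegative bump function concentrated near $y$. The $t$-derivative of the product is positive at $(t,y)$ and is nonnegative outside a compact subset of $\{\partial_t\rho_0>0\}$.

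Choose countably many such products $e_1,e_2,\dots$ so that the sets $\{\partial_te_i>0\}$ cover the zeros of $\partial_t\rho_0$ in $J\times\Sigma$. Put $e=\sum_i\epsilon_ie_i$, where $\epsilon_i>0$ is so small that
\[
\epsilon_i\|e_i\|_{C^i}\le2^{-i},\qquad \epsilon_i|j^2e_i|\le2^{-i}\delta,\qquad \epsilon_i\partial_te_i\ge-2^{-i-1}\partial_t\rho_0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:core}
Let $\omega$ be a sweep and let $\R\times\Sigma$ be a cylinder for $f$ on which each of the limits $\lim_{t\to\pm\infty}f(t,y)$ is independent of $y$. Then there are a diffeomorphism $A$ of $\R\times\Sigma$, equal to the identity on $[-3,3]\times\Sigma$ and preserving each side of this slab, and a smooth nondecreasing surjection $\varsigma:\R\to\R$, vanishing on $[-3,3]$, such that $\partial_t$ is an ascent field for $f\circ A$ and
\[
\rho_0(t,y)=\omega(\varsigma(t),y)
\]
is adapted to $f\circ A$ on $\R\times\Sigma$. If $\partial_\sigma\omega=0$ for $\sigma\ge0$, the assumption at $+\infty$ is not needed and $A$ is the identity for $t\ge0$. The same holds with the signs reversed.
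\end{proposition}
\begin{proof}
Fix a smooth nondecreasing $\vartheta:\R\to[0,1]$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. For a germ $w$ at $y\in B_j$ with $w(y)\in[0,1]$, consider the $2$-jet at $y$ of
\begin{equation}\label{eq:jet}
\omega\bigl(j+\vartheta(w(\cdot)),\,\cdot\,\bigr).
\end{equation}
It is convex if $[w]=0$. By compactness there is $\epsilon_j>0$ such that these jets lie in a fixed compact subset of $\cO$ whenever $[w]\le\epsilon_j$.

Start with $\alpha=3$ and $Q$ the identity, and apply Lemma~\ref{le:flat} with $(B_j,\epsilon_j)$ for $j=0,1,2,\dots$ in turn. Each step starts from the $\beta$ and $Q'$ of the preceding one. The maps fit together to define $A$ for $t\ge3$. Step $j$ also gives an interval $I_j=[t_j,t_j+1]$ such that the germs of $f\circ A$ satisfy $[w_p]\le\epsilon_j$ on $I_j\times B_j$. Proceed in the same way from $t=-3$ downwards for $j=-1,-2,\dots$. On a side where the sweep does not move, take $A$ to be the identity and choose any disjoint unit intervals $I_j$ in the same order.

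Put $\varsigma(t)=j+\vartheta(t-t_j)$ on $I_j$, and let $\varsigma$ be constant between these intervals. If $p=(t,y)\in I_j\times B_j$, then $\rho_0(w_p(\cdot),\cdot)$ is of the form \eqref{eq:jet} with $w=w_p-t_j$. Near any other point $p$ we have $\partial_t\rho_0=0$, so $\rho_0(w_p(\cdot),\cdot)=\omega(\varsigma(t),\cdot)$ near $y$, however large $[w_p]$ may be. Thus $\rho_0$ is adapted.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:main}}
\begin{proof}
Clearly iii) implies ii). Assume ii). By Remark~\ref{re:supp}, $f=h^{-1}\circ G\circ\Psi$ is lower-$C^2$ off $U^*$. From any $z\ne o$ the function $G$ decreases at least linearly along the geodesic to $o$. So $f$ has a negative directional derivative at $\Psi^{-1}(z)$, and by \eqref{eq:supp} this point is not stationary. This gives i).

Assume i), and take a complete ascent field on $M\setminus U^*$. The sets $f^{-1}([s,s'])$ with $s>f^*$ are compact, so along every orbit $f$ increases from $f^*$ to $+\infty$. Lemma~\ref{le:cyl} with $u=f-f^*-1$ identifies $M\setminus U^*$ with a cylinder $\R\times\Sigma$ for $f$, with $\Sigma$ compact. Since $M$ is diffeomorphic to $\R^n$, Lemma~\ref{le:top} i) applies at infinity.

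We now choose the target. If $n\ne5$, then $\Sigma$ is diffeomorphic to $S^{n-1}$. Given any Hadamard manifold $N$ and $o\in N$, polar coordinates with $r=\log d(o,\cdot)$ identify $N\setminus\{o\}$ with $\R\times\Sigma$. Constants have convex jets, because geodesic spheres have positive definite second fundamental form.

If $n=5$, rescale a metric $g_\Sigma$ on $\Sigma$ until its curvature is at most $1$ and its injectivity radius is at least $\pi$. Then $\Sigma$ is CAT(1), and by Berestovskii's theorem the Euclidean cone $N$ over $\Sigma$ is a Hadamard space \cite[II.4.16 and II.3.14]{BH}. Off the vertex $o$ its metric is $e^{2r}(dr^2+g_\Sigma)$, and again constants have convex jets.

Apply Proposition~\ref{pr:core} to the sweep of Lemma~\ref{le:sweep}. Lemmas~\ref{le:stable} and~\ref{le:strict}, with $J=\R$, give a function $\rho$ with $\partial_t\rho>0$ and $|\rho-\rho_0|\le1$ such that $f\circ A\circ R_\rho^{-1}$ is round. Since $\rho\to\pm\infty$ as $t\to\pm\infty$, the map
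\[
\Psi=R_\rho\circ A^{-1}
\]
is a diffeomorphism of $M\setminus U^*$ onto $N\setminus\{o\}$. As $\Sigma$ is compact, $\Psi(p)\to o$ if and only if $f(p)\to f^*$, and $\Psi(p)\to\infty$ if and only if $f(p)\to\infty$. So $\Psi$ extends to a continuous proper map with $\Psi(U^*)=\{o\}$.

Let $h$ be given by Lemma~\ref{le:scale} for $f\circ\Psi^{-1}$. Put $G=h\circ f\circ\Psi^{-1}$ off $o$ and $G(o)=h(f^*)$. Then $G$ is continuous, attains its minimum at $o$, and has a support with positive definite Hessian at every other point. By Lemma~\ref{le:crit} it is convex along every geodesic.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:kkt}}
\begin{proof}
Assume ii) and let $p\in\cF\setminus\{p^*\}$. The segment from $\Psi(p)$ to $\Psi(p^*)$ pulls back to a feasible curve, smooth near $p$, along which $f$ has negative initial slope. Let $v$ be its initial velocity. By \eqref{eq:supp}, $\xi(v)<0$ for all $\xi\in\partial f(p)$ and, if $g(p)=0$, then $\xi(v)\le0$ for all $\xi\in\partial g(p)$. So $p$ is not a KKT point.

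Assume i). Every solution is a KKT point \cite{Cl}, so $p^*$ is the only solution. Put $\cF'=\cF\setminus\{p^*\}$.

\medskip\noindent\emph{The cylinder.} At a point of $\cF'$ with $g=0$, the convex hull of $\partial f\cup\partial g$ does not contain $0$, so $f$ and $g$ have a common ascent vector. At the other points of $\cF'$ the function $f$ has an ascent vector. A partition of unity gives a field $X$ on an open set $W_0\supset\cF'$, $p^*\notin W_0$, which is an ascent field for $f$ everywhere and for $g$ at the points where $g\ge0$. We make $X$ complete on $W_0$.

Let $W$ be the union of the orbits that meet $\{g<0\}$. It is open and contains $\cF'$. The sets $\cF\cap\{f\ge s\}$ with $s>f(p^*)$ are compact subsets of $W$. Hence each orbit in $W$ crosses $\{g=0\}$, necessarily only once, and tends to $p^*$ in negative time. By Lemma~\ref{le:cyl}, $W=\R\times\Sigma$ is a cylinder for $f$ and
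\[
\cF'=\{t\le\bar t(y)\}
\]
for a continuous $\bar t:\Sigma\to[-1,0]$. In particular $\Sigma$ is homeomorphic to $\{g=0\}\setminus\{p^*\}$.

\medskip\noindent\emph{The target when $g(p^*)<0$.} Here $\Sigma$ is compact. Lemma~\ref{le:top} i), applied to punctured neighborhoods of $p^*$, identifies $\Sigma$ with $S^{n-1}$. Let $\Pi(r,y)=e^ry\in\R^n$ and pull back the Euclidean metric by $\Pi$. Take the sweep of Lemma~\ref{le:sweep} that vanishes for $\sigma\ge0$.

\medskip\noindent\emph{The target when $g(p^*)=0$.} By the Mangasarian--Fromovitz condition, $\cF$ is a compact topological manifold with boundary $\{g=0\}$. The backward flow carries each compact subset of $\cF'$ into a punctured half-ball around $p^*$, which is contractible. So all homotopy groups of $\cF'$ are trivial, and $\Sigma$ is contractible. Lemma~\ref{le:top} ii) identifies $\Sigma$ with $\R^{n-1}$. On $\{r<2\}$ pull back the Euclidean metric by
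\[
\Pi(r,y)=\frac{(1,y)}{2-r}\in\R^n .
\]
This diffeomorphism onto a half-space maps segments to segments. Hence a jet of $\omega$ with value less than $2$ is convex exactly when $D^2\omega$ is negative definite. Let $\psi$ be smooth, convex and unbounded, with $\psi=0$ on $(-\infty,0]$ and $\psi'\le1$. Put
\[
\omega(\sigma,y)=-|y|^2-\psi\bigl(-\sigma-|y|^2/2\bigr).
\]
Then $D_y^2\omega\le-I$, and $\partial_\sigma\omega\ge0$ vanishes when $|y|^2\ge-2\sigma$. So $\omega$ is a sweep.

\medskip\noindent\emph{The map.} In both cases the sweep does not move for $\sigma\ge0$, and $\omega(\sigma,y)\to-\infty$ as $\sigma\to-\infty$ for each $y$. Proposition~\ref{pr:core} gives $A$, with $A(\cF')=\cF'$, and a function $\rho_0$ adapted to $f\circ A$. For $|t|\le3$ the map $A$ is the identity and $\rho_0=\omega(0,y)$, so $\rho_0$ is also adapted to $g\circ A$ on the graph of $\bar t$. Use Lemma~\ref{le:stable} for both functions, and Lemma~\ref{le:strict} with the smaller $\delta$. We obtain $\rho$ such that, in the coordinates given by $R_\rho\circ A^{-1}$, the function $f$ is round everywhere and $g$ is round on $\{g=0\}$. In these coordinates $\cF'$ is the set
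\[
H=\{(r,y): r\le\rho(\bar t(y),y)\}.
\]
Put $\Psi=\Pi\circ R_\rho\circ A^{-1}$ on $W$ and $\Psi(p^*)=0$. As $(r,y)$ leaves every compact subset of $H$, we have $\Pi(r,y)\to0$. In the second case this follows from $2-r\ge1+|y|^2$ on $H$. Therefore $\Psi(\cF)$ is the one-point compactification of $\Psi(\cF')$, and $\Psi$ is a homeomorphism on $\cF$.

\medskip\noindent\emph{Convexity.} By Tietze's theorem \cite[Theorem 4.10]{V}, a connected open subset of $\R^n$ with a local supporting hyperplane at each boundary point is convex. Roundness of $g$ provides such hyperplanes, because locally $\{g\le0\}\subset\{\phi\le0\}$ for a support $\phi$ with Hessian positive definite on $\ker d\phi$. In the first case we apply the theorem to the interior of $\Psi(\cF)$. In the second we apply it to the interior of $H$, in the linear coordinates $(r,y)$, and then apply $\Pi$. Taking closures, we find that $\Psi(\cF)$ is convex.

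Finally, Lemma~\ref{le:scale} with $E=\Psi(\cF')$ and Lemma~\ref{le:crit} give a scale $h$ for which $h\circ f\circ\Psi^{-1}$ is convex on $\Psi(\cF)$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:ext}}
\begin{proof}
Identify $V$ with $\{f<c\}$ by $\Phi_0$. Let $K=L_f(c')$, a compact convex subset of $N$, and let $o\in U^*$.

\medskip\noindent\emph{The target and the cylinder.} Choose $\eta>0$ such that the $4\eta$-neighborhood of $K$ lies in $V$, and $\epsilon>0$ with $\epsilon d^2(o,\cdot)<\eta/2$ on $K$. By Theorem~\ref{th:GW} there is a smooth $u$ with positive definite Hessian that differs from $d(\cdot,K)+\epsilon d^2(o,\cdot)$ by less than $\eta/2$. Put $r=2(u-2\eta)/\eta$. Then $r<-2$ on $K$, the set $\{r\le2\}$ is a compact subset of $V$, and $r\to\infty$ at infinity.

Along each geodesic ray from $o$ the convex function $r$ has positive derivative wherever $r>-2$. So the rays identify $\{r>-2\}$ with $(-2,\infty)\times\Sigma$, where $\Sigma=S^{n-1}$. This is the target, and constants greater than $-2$ have convex jets. Since $f$ is convex on $V$ and minimal at $o$, the field $\partial_r$ is an ascent field on $(-2,2)\times\Sigma$.

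Take a complete ascent field on $D\setminus U^*$ equal to $\partial_r$ on $[-1,1]\times\Sigma$. Along each orbit $f$ increases from $f^*$ to $b$. So each orbit leaves $\{r\le0\}$, and it crosses $\{r=0\}$ exactly once. The flow identifies $D\setminus U^*$ with a cylinder $\R\times\Sigma$ for $f$, in which $t=r$ on $[-1,1]\times\Sigma$.

\medskip\noindent\emph{Starting the compression.} Let $t_*\in(0,1]$ and $C>0$ be constants to be fixed. Put $\psi(t)=e^{Ct-1/t}$ for $t>0$ and $\psi(t)=0$ for $t\le0$. For $\Lambda>0$ let
\[
e_\Lambda(t)=\int_0^t\frac{ds}{1+\Lambda\psi(s)},\qquad \tau=e_\Lambda^{-1},\qquad \Theta(r,y)=(\tau(r),y).
\]
The function $\kappa=\tau'-1=\Lambda\,\psi\circ\tau$ is nonnegative and nondecreasing. Since $\psi'\ge C\psi$, for $0\le r\le e_\Lambda(t_*)$ we have
\begin{equation}\label{eq:tau}
\tau''\ge C\kappa(1+\kappa),\qquad 0\le\tau(r)-r\le t_*\kappa .
\end{equation}
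We claim that $t_*$ and $C$ can be chosen, independently of $\Lambda$, so that $f\circ\Theta$ has a support with positive semidefinite Hessian at each point $p$ of this region.

Let $z=\Theta(p)$, $\xi\in\partial f(z)$ and $\phi=f(z)+\xi\circ\exp_z^{-1}$. Work in one of finitely many product charts, with Christoffel symbols $\Gamma$. For a vector $v$ at $p$ write $v_r=dr(v)$ and $v'=\Theta_*v=v+\kappa v_r\partial_r$. As $\Hess\phi=0$ at $z$, the chain rule gives
\[
\Hess(\phi\circ\Theta)(v,v)=\xi\bigl(\Gamma_z(v',v')-\Gamma_p(v,v)\bigr)+\xi(\partial_r)\bigl(\tau''v_r^2+\kappa\Hess r(v,v)\bigr).
\]
On the compact set $[0,1]\times\Sigma$ the ratio $|\xi|/\xi(\partial_r)$ is bounded, and $\Hess r(v,v)\ge c_0|v|^2$ with $c_0>0$. By \eqref{eq:tau}, the first term has absolute value at most
\[
C_1\,\xi(\partial_r)\bigl(t_*\kappa|v|^2+\kappa|v_r||v|+\kappa^2v_r^2\bigr),
\]
where $C_1$ does not depend on $t_*$, $C$ or $\Lambda$. Choose $t_*=\min\{1,c_0/(2C_1)\}$ and $C=C_1+C_1^2/(2c_0)$. The claim now follows from \eqref{eq:tau} and the inequality $C_1|v_r||v|\le c_0|v|^2/2+C_1^2v_r^2/(2c_0)$.

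\medskip\noindent\emph{Conclusion.} Apply Proposition~\ref{pr:core} to the sweep of Lemma~\ref{le:sweep} that vanishes for $\sigma\le0$. Then $A$ is the identity and $\rho_0=0$ for $t\le3$. Take $\delta$ from Lemma~\ref{le:stable} for $E=[t_*,\infty)\times\Sigma$, and take $e$ from Lemma~\ref{le:strict} for $J=(1,\infty)$ and $\delta/2$. Let $\zeta$ be smooth, equal to $1$ for $t\le2$ and to $0$ for $t\ge3$, and put
\[
\rho=\rho_0+e+\zeta e_\Lambda .
\]
As $\Lambda\to\infty$, $e_\Lambda\to0$ in $C^2([t_*,3])$. So for large $\Lambda$ we have $\partial_t\rho>0$ everywhere and $|j^2(\rho-\rho_0)|\le\delta$ on $E$. Also $\rho=e_\Lambda$ for $t\le1$, $\rho=t$ for $t\le0$, and $\rho\to\infty$ as $t\to\infty$.

Define $\Phi=\Phi_0$ on $\{r\le0\}$ and $\Phi=A\circ R_\rho^{-1}$ on $\{r>-1\}$. This is a diffeomorphism of $N$ onto $D$. On $\{r\le e_\Lambda(t_*)\}$ the function $f\circ\Phi$ has supports with positive semidefinite Hessian, by convexity and by the claim. On $\{r\ge e_\Lambda(t_*)\}$ it is round and its infimum exceeds $c'$. The scale $h$ of Lemma~\ref{le:scale} is convex and increasing, so $h\circ f\circ\Phi$ has a support with positive semidefinite Hessian at every point. By Lemma~\ref{le:crit} it is convex.
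\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[The singular point is needed]
On $\R^2$ let $f(x,y)=\max\{|x|-y^2,|y|\}$. Its level sets are compact and the origin is its only stationary point, so Theorem~\ref{th:main} applies. Suppose that $h\circ f$ were convex near the origin for a smooth Riemannian metric. Near $(\pm s,0)$, $s>0$, we have $f=\pm x-y^2$, and $\partial_y\in\ker df$ at these points. Hence
\[
0\le\Hess f(\partial_y,\partial_y)=-2\mp\Gamma^x_{yy}(\pm s,0).
\]
Adding the two inequalities and letting $s\to0$ gives $0\le-4$.
\end{example}

\begin{example}[The scale is needed]
Let $f(x)=\psi(|x|)$ on $\R^n$, where $\psi$ is smooth with positive derivative on each interval $[j,j+1]$, $\psi(j)=j$ for $j\ge0$, and $\psi'(j+)=2\psi'(j-)$ for $j\ge1$. Condition i) of Theorem~\ref{th:main} holds. Suppose that $f$ had a convex model with $h$ the identity. In the pulled back metric, follow the gradient of $|x|$ at unit speed along a curve $\gamma$ starting on $\{|x|=1\}$. Between consecutive spheres $\{|x|=j\}$, the slope $(f\circ\gamma)'=\|\grad f\|$ has derivative $\Hess f(\gamma',\gamma')\ge0$. At each sphere it doubles. So $\gamma$ has length at most a constant times $\sum_j2^{-j}$, while $f\circ\gamma\to\infty$. This contradicts completeness.
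\end{example}

\begin{example}[Without compactness, curvature matters]
On the Euclidean plane let
\[
f(x,y)=\max\{|y|,\ 2|y|-2+\sin x\}.
\]
This is a maximum of four functions with Lipschitz gradients. It equals $|y|$ on $L_f(1)$, and its subgradients have norm at least $1$ off $U^*=\{y=0\}$. Thus it satisfies all the assumptions of \cite[Theorem 4.1]{BFO} with $c=1$ and $f(q)>2$.

Suppose that $\Phi:\R^2\to\{f<f(q)\}$ is a diffeomorphism and $h\circ f\circ\Phi$ is convex. The closed convex set $\Phi^{-1}(U^*)$ is homeomorphic to $\R$, so it is a straight line. A convex function that is constant on a line is constant on every parallel line. Hence $\{f=2\}$ would be smooth, but it has a corner at $(0,2)$. So Corollary~\ref{co:BFO} fails without compactness.

Now give the plane the hyperbolic metric $\cosh^2y\,dx^2+dy^2$. By symmetry it suffices to consider $y\ge0$. There $\Hess y=\sinh y\cosh y\,dx^2\ge0$. The piece $\phi=2y-2+\sin x$ is active only where $y\ge1$, and there
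\[
\Hess\phi+\tfrac12\,d\phi\otimes d\phi=\bigl(\sinh2y-\sin x+\tfrac12\cos^2x\bigr)dx^2+2(1-\tanh y)\cos x\,dx\,dy+2\,dy^2
\]
is positive definite. By Lemma~\ref{le:crit}, $e^{f/2}$ is convex on the hyperbolic plane.
\end{example}

\section{Final Remarks}
For compact level sets, the functions that are lower-$C^2$ and free of stationary points off their solution set are exactly those with a convex model. Outside dimension five the geometry of the model can be prescribed. In particular, every convex function with compact level sets on a Hadamard manifold of dimension $n\ne5$ has a Euclidean convex model. In the metric of Corollary~\ref{co:BFO}, the convex proximal point theory of \cite{FO} applies to $h\circ f$, with no lower bound on the regularization parameters.

These are existence results. The construction uses global information about $f$ and gives no bound on the distortion, so it implies no complexity estimate. We have not characterized the functions for which the scale can be omitted. Nor have we treated unbounded level sets, where the last example shows that the answer depends on curvature.

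\end{document}
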